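# PFIX: Communication-Optimal Fixed Point Methods with One Vector per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth and strongly convex consensus optimization is studied under the restriction that each node keeps only its current estimate of the solution. The EFIX penalty methods iterate on these estimates alone, but they are exact only as the penalty parameter tends to infinity. We show that a fixed parameter is enough if neighbouring nodes take turns. The resulting phased method, PFIX, converges linearly to the exact solution for every value of the parameter. With a suitable value it needs $\mathcal O(\sqrt{\kappa/\gamma}\,\log\epsilon^{-1})$ sweeps, where $\kappa$ is the condition number and $\gamma$ is the spectral gap. To bound the duration of a sweep, we prove that every weighted graph has a colouring with $r$ colours in which the Laplacian of the monochromatic edges is at most $(3+2\sqrt2)/r$ times the full Laplacian. The order $1/r$ is the best possible. Hence twelve rounds per sweep suffice on every network, and one vector per node gives the communication complexity that is optimal for methods with unlimited memory. Stationary linear iterations that start from the local minimizers and update all nodes simultaneously need order $\kappa/\gamma$ rounds per digit of accuracy.

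## 1 Introduction

The subject of this paper is the problem
$$\min_{y\in\mathbb R^n} f(y)=\sum_{i=1}^N f_i(y), \tag{1}$$
in which the cost $f_i$ is known only to node $i$ of a connected network. The costs are $\mu$-strongly convex with $L$-Lipschitz gradients. We write $\kappa=L/\mu$ and denote the spectral gap of the network by $\gamma$.

Linearly convergent methods for (1) usually carry auxiliary vectors, such as a previous iterate [2] or a gradient tracker [3]. For linear time-invariant gradient methods this cannot be avoided [4]. Scaman et al. [5] proved that black-box methods with unlimited memory, and with access to the gradients of the $f_i$ and of their conjugates, need $\Omega(\sqrt{\kappa/\gamma}\log\epsilon^{-1})$ communication rounds in the worst case. The methods of [5, 6] attain this bound using multipliers and momentum.

Jakovetić, Krejić and Krklec Jerinkić [1] take another route. Their EFIX method penalizes disagreement by a Laplacian quadratic form and applies a classical fixed point solver, Jacobi Over-Relaxation, to the penalized problem. The solver updates and exchanges only the solution estimates. In return, the penalty parameter must grow without bound, and the guarantee for quadratic costs is $\mathcal O(\epsilon^{-1})$ outer iterations. Even with momentum, the increasing penalty method of [7] has a $\log^2\epsilon^{-1}$ factor in its communication bound.

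This suggests a question. *Can a fixed point iteration on the estimates alone be exact with a constant penalty parameter, and as fast as the best methods with memory?* We show that it can, on every network.

The construction makes two changes to the EFIX scheme. First, the nodes relax the penalty function in turn, with over-relaxation, and each node subtracts from its cost the linearization at its current estimate. Second, the penalty is placed on a subset of the edges. This is needed because nodes can act together only if they are not adjacent, so a sweep may take as many as $N$ rounds. We choose the subset so that a sweep takes twelve rounds while at least half of the Laplacian is retained. We call the method PFIX, for Phased Fixed Point.

Three results are proved.

- For every graph and every order of the nodes, PFIX needs $\mathcal O(\sqrt{\kappa/\gamma}\log\epsilon^{-1})$ sweeps (Theorem 3.1 and Corollary 3.1).
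- Every weighted graph has an $r$-partite subgraph whose Laplacian is at least $1-(3+2\sqrt2)/r$ times the original one (Theorem 4.1). This gives the optimal number of rounds on every network (Theorem 4.2).
- A natural class of simultaneous iterations has no such acceleration (Proposition 5.2).

The local equations are assumed to be solved exactly, as they are in the dual methods of [5]. The colouring depends only on the network and is computed once. We do not have a polynomial-time construction with twelve colours, but we give one with $\mathcal O(\log N)$ colours.

Several earlier works are close to ours. Dual gradient ascent, a discrete form of the zero-gradient-sum flow [8], uses one vector per node and needs $\mathcal O((\kappa/\gamma)\log\epsilon^{-1})$ rounds. Chebyshev step sizes accelerate it fully for quadratic costs. For general costs, the silver step sizes [9] replace $\kappa/\gamma$ by about $(\kappa/\gamma)^{0.786}$. This is the best one-vector bound that we can derive from the literature.

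The sweep that we use is a rewriting of known iterations. It is the primal-dual method of multipliers [10, 11] in cyclic order, with the edge variables eliminated. It is also the Peaceman–Rachford limit of the graph splittings in [12, 13]. Such splittings can carry as few as $N-1$ vectors between iterations [14], although during an iteration a node holds both an auxiliary vector and an estimate. On bipartite graphs the sweep is the hopscotch scheme [15] for the flow of [8]. Square-root gains from over-relaxation are classical for linear systems [16] and are known for ADMM on averaging problems [17]. Our contribution for this sweep is the optimal joint dependence on $\kappa$ and $\gamma$ for non-quadratic costs, arbitrary graphs and arbitrary orders.

Scheduling by a proper colouring is used in D-ADMM [18], where the number of colours depends on the network. For vectors with entries in $\{0,1\}$, the inequality of Theorem 4.1 is a classical property of maximum $r$-cuts. Our proof for all vectors uses the interlacing method of Marcus, Spielman and Srivastava [19], in the higher rank form due to Cohen and to Brändén [20], see also [21]. A reweighted sparsifier of bounded chromatic number could also be extracted from [22]. Theorem 4.1 keeps the weights, has an explicit constant and has the optimal order in $r$.

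Section 2 fixes the notation. The sequential method is stated and analyzed in Section 3, and Section 4 reduces a sweep to a constant number of rounds. Lower bounds are given in Section 5, and Section 6 concludes.

## 2 Preliminaries

Vectors $\mathbf x=(x_1;\dots;x_N)\in\mathbb R^{nN}$ have blocks $x_i\in\mathbb R^n$, and matrices acting on them are written $\mathbb L,\mathbb S,\dots$. All norms without a subscript are Euclidean. The neighbours of node $i$ form the set $O_i$. The symbol $\sum_{j<i}$ denotes summation over all pairs $1\le j<i\le N$.

**A1.** The network is undirected and connected, with $N\ge2$. The matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, and for $i\ne j$ we have $w_{ij}>0$ exactly when $j\in O_i$.

**A2.** Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Put $\Lambda=I-W$, $\mathbb L=\Lambda\otimes I$ and $d_i=1-w_{ii}\le1$. The spectral gap $\gamma$ is the smallest positive eigenvalue of $\Lambda$. If the weights are scaled so that $\max_i d_i=1$, then $\|\Lambda\|\in[1,2]$, and $\gamma$ is within a factor of two of the normalized gap used in [5].

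The range of $\mathbb L$ consists of the vectors whose blocks sum to zero. Let $\Pi$ be the orthogonal projector onto it, and let
$$\|\mathbf a\|_{\mathbb L}^2=\mathbf a^T\mathbb L\mathbf a=\sum_{j<i}w_{ij}\|a_i-a_j\|^2 .$$
We will repeatedly use the inequalities
$$\sum_{j<i}w_{ij}\|a_i\pm a_j\|^2\le2\|\mathbf a\|^2,\qquad \gamma\|\Pi\mathbf a\|^2\le\|\mathbf a\|_{\mathbb L}^2. \tag{2}$$

Let $y^*$ solve (1), and put $\mathbf x^*=(y^*;\dots;y^*)$ and $F(\mathbf x)=\sum_if_i(x_i)$. The penalty function of [1] is
$$\Phi_\theta(\mathbf x)=F(\mathbf x)+\frac\theta2\|\mathbf x\|_{\mathbb L}^2,\qquad\theta>0 .$$
In one *round*, at most one vector of $\mathbb R^n$ crosses each edge in each direction, and the nodes then compute locally.

## 3 PFIX-S: Sequential sweeps

In this section the nodes act one at a time, in an arbitrary fixed order $1,\dots,N$.

**Algorithm PFIX-S.**

Given: $\theta>0$. Set $x_i=0$ for all $i$, $\mathbf x^0=0$ and $k=0$.

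- **S1** For $i=1,\dots,N$ in turn, node $i$ performs step S2.
- **S2** Let $g_i=0$ if $k=0$, and $g_i=\nabla f_i(x_i)$ otherwise. Using the current estimates of the neighbours, solve
$$\nabla f_i(z)-g_i+\theta\sum_{j\in O_i}w_{ij}\Big(\frac{z+x_i}2-x_j\Big)=0 \tag{3}$$
for $z$, and overwrite $x_i$ with $z$.
- **S3** When all nodes have acted, call the result $\mathbf x^{k+1}$, increase $k$ by one and return to S1.

Equation (3) has a unique solution. It says that $z$ minimizes the strongly convex function
$$\Phi_\theta(x_1;\dots;z;\dots;x_N)-g_i^Tz-\frac{\theta d_i}4\|z-x_i\|^2 .$$
The vector $g_i$ is recomputed from $x_i$, so $x_i$ is the only vector that a node holds between its turns. For a quadratic cost with Hessian $B_{ii}$, and $k\ge1$, the step is
$$x_i\leftarrow x_i-\theta\Big(B_{ii}+\frac{\theta d_i}2I\Big)^{-1}\sum_{j\in O_i}w_{ij}(x_i-x_j).$$

After the first sweep the iteration is stationary, and every consensus vector is a fixed point. The next lemma explains how the first sweep selects the right one.

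Let $\mathbb T$ be the strictly lower triangular part of $W\otimes I$, let $\mathbb D=\operatorname{diag}(d_iI)$, and let $\mathbb S=\mathbb T^T-\mathbb T$. Then $\mathbb L=\mathbb D-\mathbb T-\mathbb T^T$, the matrix $\mathbb S$ is skew-symmetric, and
$$\mathbf a^T\mathbb S\mathbf b=\sum_{j<i}w_{ij}(a_j^Tb_i-a_i^Tb_j). \tag{4}$$
The sum in (4) vanishes if $\mathbf a$ and $\mathbf b$ are both consensus vectors. Thus $\mathbb S\mathbf x^*$ lies in the range of $\mathbb L$. So does $\nabla F(\mathbf x^*)$, because $\nabla f(y^*)=0$. Hence there is a unique $\mathbf u^0$ in that range with
$$\theta\,\mathbb L\mathbf u^0=\nabla F(\mathbf x^*)+\frac\theta2\mathbb S\mathbf x^*. \tag{5}$$
For $k\ge1$ we introduce the following vectors, which are used only in the analysis:
$$\mathbf e^k=\mathbf x^k-\mathbf x^*,\qquad \mathbf p^k=\nabla F(\mathbf x^k)-\nabla F(\mathbf x^*),$$
$$\mathbf u^k=\mathbf u^{k-1}+\Pi\mathbf e^k,\qquad \bar{\mathbf u}^k=\tfrac12(\mathbf u^k+\mathbf u^{k-1}).$$
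For $k\ge0$ put $E_k=\|\mathbf u^k\|_{\mathbb L}^2$.

**Lemma 3.1.** *Under A1–A2, for all $k\ge1$,*
$$\mathbf p^k+\frac\theta2\mathbb S\mathbf e^k+\theta\,\mathbb L\bar{\mathbf u}^k=0. \tag{6}$$
*Moreover,*
$$\|\mathbf e^k\|^2\le\frac\theta{2\mu}(E_{k-1}-E_k),\qquad\|\mathbf p^k\|^2\le\frac{\theta L}2(E_{k-1}-E_k). \tag{7}$$

*Proof.* Put $\mathbf g^0=0$ and $\mathbf g^s=\nabla F(\mathbf x^s)$ for $s\ge1$. Node $i$ sees the new estimates of the nodes $j<i$ and the old estimates of the others. The equations (3) of the sweep that produces $\mathbf x^s$ are therefore
$$\mathbf g^s-\mathbf g^{s-1}+\frac\theta2(\mathbb D-2\mathbb T)\mathbf x^s+\frac\theta2(\mathbb D-2\mathbb T^T)\mathbf x^{s-1}=0 .$$
Here $\mathbb D-2\mathbb T=\mathbb L+\mathbb S$ and $\mathbb D-2\mathbb T^T=\mathbb L-\mathbb S$. Summing over $s=1,\dots,k$ and using $\mathbf x^0=0$, we get
$$\nabla F(\mathbf x^k)+\frac\theta2\mathbb S\mathbf x^k+\theta\,\mathbb L\Big(\sum_{s=1}^{k-1}\mathbf x^s+\frac12\mathbf x^k\Big)=0 .$$
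Since $\mathbb L\mathbf x^s=\mathbb L\Pi\mathbf e^s$, the last term equals $\theta\mathbb L(\bar{\mathbf u}^k-\mathbf u^0)$. Substituting (5) gives (6).

Now take the inner product of (6) with $\mathbf e^k$. The skew-symmetric term vanishes, and
$$(\mathbf e^k)^T\mathbb L\bar{\mathbf u}^k=(\mathbf u^k-\mathbf u^{k-1})^T\mathbb L\bar{\mathbf u}^k=\tfrac12(E_k-E_{k-1}).$$
Thus $(\mathbf p^k)^T\mathbf e^k=\frac\theta2(E_{k-1}-E_k)$. The left side is at least $\mu\|\mathbf e^k\|^2$ by strong convexity, and at least $\|\mathbf p^k\|^2/L$ by cocoercivity of $\nabla F$. This proves (7). ∎

So $E_k$ never increases, but its decrease in a single sweep may be too small to give the rate we want. As in energy estimates for damped wave equations, we correct it by an indefinite term. The term that suits an arbitrary order of the nodes is
$$C_k=\sum_{j<i}w_{ij}\big(\|u_i^k\|^2-\|u_j^k\|^2\big).$$

**Lemma 3.2.** *Under A1–A2, let*
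$$R=\frac L{\theta\gamma}+\frac\theta\mu. \tag{8}$$
*Then $|C_k|\le RE_k$ for $k\ge0$, and for $k\ge1$,*
$$E_k+\tfrac12(C_k-C_{k-1})\le R\,(E_{k-1}-E_k). \tag{9}$$

*Proof.* We have $C_k=\sum_{j<i}w_{ij}(u_i^k-u_j^k)^T(u_i^k+u_j^k)$ and $\Pi\mathbf u^k=\mathbf u^k$. The Cauchy–Schwarz inequality and (2) give $|C_k|\le\sqrt{2/\gamma}\,E_k$. Since $R\ge2\sqrt{\kappa/\gamma}$, the first claim follows.

To prove (9), drop the index $k$ from $\mathbf e$, $\mathbf p$ and $\bar{\mathbf u}$. Let $m=\frac1N\sum_ie_i$, so that $e_i-m=u_i^k-u_i^{k-1}$. For every pair $j<i$,
$$\bar u_j^Te_i-\bar u_i^Te_j=\bar u_i^T(e_i-m)-\bar u_j^T(e_j-m)-(\bar u_i-\bar u_j)^T(e_i+e_j-m).$$
Also $\bar u_i^T(e_i-m)=\frac12(\|u_i^k\|^2-\|u_i^{k-1}\|^2)$. By (4),
$$\bar{\mathbf u}^T\mathbb S\mathbf e=\tfrac12(C_k-C_{k-1})-\sum_{j<i}w_{ij}(\bar u_i-\bar u_j)^T(e_i+e_j-m). \tag{10}$$
The vector with blocks $e_i-m/2$ has squared norm $\|\mathbf e\|^2-\frac34N\|m\|^2\le\|\mathbf e\|^2$. Applying (2) to this vector shows that the sum in (10) is at most $\sqrt2\,\|\bar{\mathbf u}\|_{\mathbb L}\|\mathbf e\|$ in absolute value.

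Take the inner product of (6) with $\bar{\mathbf u}/\theta$. Using (10) and $\|\bar{\mathbf u}\|\le\|\bar{\mathbf u}\|_{\mathbb L}/\sqrt\gamma$, we obtain
$$\begin{aligned}\|\bar{\mathbf u}\|_{\mathbb L}^2+\tfrac14(C_k-C_{k-1})&\le\|\bar{\mathbf u}\|_{\mathbb L}\Big(\frac{\|\mathbf p\|}{\theta\sqrt\gamma}+\frac{\|\mathbf e\|}{\sqrt2}\Big)\\&\le\tfrac12\|\bar{\mathbf u}\|_{\mathbb L}^2+\frac{\|\mathbf p\|^2}{\theta^2\gamma}+\tfrac12\|\mathbf e\|^2 .\end{aligned}$$
On the other hand, the parallelogram law, the inequality $E_{k-1}\ge E_k$ and (2) give
$$\|\bar{\mathbf u}\|_{\mathbb L}^2=\tfrac12(E_k+E_{k-1})-\tfrac14\|\mathbf e\|_{\mathbb L}^2\ge E_k-\tfrac12\|\mathbf e\|^2 .$$
Combining the last two displays and then using (7),
$$E_k+\tfrac12(C_k-C_{k-1})\le\frac{2\|\mathbf p\|^2}{\theta^2\gamma}+\frac32\|\mathbf e\|^2\le\Big(\frac L{\theta\gamma}+\frac{3\theta}{4\mu}\Big)(E_{k-1}-E_k).$$
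This implies (9). ∎

**Theorem 3.1.** *Let A1–A2 hold, let $\theta>0$ be arbitrary, and let $R$ be given by (8). For every order of the nodes and every $k\ge0$, the iterates of PFIX-S satisfy*
$$\|\mathbf x^{k+1}-\mathbf x^*\|^2\le\frac{3\theta}\mu\Big(\|\mathbf x^*\|^2+\frac{\|\nabla F(\mathbf x^*)\|^2}{\theta^2\gamma}\Big)\Big(1+\frac2{3R}\Big)^{-k}. \tag{11}$$

*Proof.* Let $V_k=RE_k+\frac12C_k$. Lemma 3.2 gives
$$\tfrac12RE_k\le V_k\le\tfrac32RE_k,\qquad V_k+E_k\le V_{k-1}.$$
Hence $(1+\frac2{3R})V_k\le V_{k-1}$, and so $E_k\le3E_0(1+\frac2{3R})^{-k}$. By (7), $\|\mathbf e^{k+1}\|^2\le\theta E_k/(2\mu)$.

It remains to bound $E_0$. Since $\sum_{j<i}w_{ij}\le N/2$, formula (4) gives
$$|(\mathbf u^0)^T\mathbb S\mathbf x^*|=\Big|\sum_{j<i}w_{ij}(u_j^0-u_i^0)^Ty^*\Big|\le\sqrt{E_0/2}\;\|\mathbf x^*\| .$$
Taking the inner product of (5) with $\mathbf u^0/\theta$ and using (2), we find
$$\sqrt{E_0}\le\frac{\|\nabla F(\mathbf x^*)\|}{\theta\sqrt\gamma}+\frac{\|\mathbf x^*\|}{2\sqrt2}.$$
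Thus $E_0$ is at most twice the first bracket in (11), and (11) follows. ∎

Linear convergence therefore requires no knowledge of $\mu$, $L$ or $\gamma$. These constants are needed only to minimize $R$. Put
$$J^2=\|\mathbf x^*\|^2+\frac{\|\nabla F(\mathbf x^*)\|^2}{\mu L},\qquad K(\gamma,\epsilon)=\left\lceil\Big(1+3\sqrt{\kappa/\gamma}\Big)\ln\frac{3\sqrt{\kappa/\gamma}\,J^2}{\epsilon^2}\right\rceil .$$

**Corollary 3.1.** *Let A1–A2 hold, $\theta=\sqrt{\mu L/\gamma}$ and $0<\epsilon\le J$. Then $\|\mathbf x^{k}-\mathbf x^*\|\le\epsilon$ for all $k>K(\gamma,\epsilon)$. The statement remains true if $\gamma$ is replaced throughout by any positive lower bound on the spectral gap.*

*Proof.* Here $R=2\sqrt{\kappa/\gamma}$, $\theta/\mu=\sqrt{\kappa/\gamma}$ and $\theta^2\gamma=\mu L$. Insert these values in (11) and use $1/\ln(1+a)\le1+1/a$. The gap has entered the analysis only through (2), which also holds for any lower bound. ∎

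## 4 PFIX-C: Coloured networks

Nodes that are not adjacent can perform step S2 in the same round. On a bipartite network a sweep thus takes two rounds, but on a complete network it takes $N$. We now remove this dependence on the network.

By an $r$-*colouring* we mean any map from the nodes to $\{1,\dots,r\}$. An edge is *monochromatic* if its ends have the same colour, and $\mathcal M$ denotes the set of such edges. For a set $\mathcal A$ of edges, define the symmetric matrix $\Lambda_{\mathcal A}$ by
$$\xi^T\Lambda_{\mathcal A}\xi=\sum_{\{i,j\}\in\mathcal A}w_{ij}(\xi_i-\xi_j)^2 .$$
We will leave the edges of $\mathcal M$ out of the penalty, so we need $\Lambda_{\mathcal M}$ to be small relative to $\Lambda$.

On the subspace $\mathbf 1^\perp\subset\mathbb R^N$ the matrix $\Lambda$ is positive definite. On that subspace put
$$X_{\mathcal A}=\Lambda^{-1/2}\Lambda_{\mathcal A}\Lambda^{-1/2}.$$
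These matrices are additive over disjoint edge sets and satisfy $0\preceq X_{\mathcal A}\preceq I$. The set of all edges gives $I$. For a single edge, the trace is its weight times its effective resistance.

**Lemma 4.1.** *Under A1 the nodes can be numbered so that the following holds. If $\mathcal A_i$ is the set of edges from node $i$ to nodes with smaller numbers, and $X_i=X_{\mathcal A_i}$, then*
$$\sum_{i=1}^NX_i=I,\qquad\operatorname{tr}X_i<2\quad\text{for all }i .$$

*Proof.* Let $U$ be a nonempty set of nodes, and let $\mathcal A$ be the set of edges with both ends in $U$. The matrix $X_{\mathcal A}$ has rank at most $|U|-1$ and eigenvalues in $[0,1]$. Hence $\operatorname{tr}X_{\mathcal A}\le|U|-1$. Each edge has two ends, so at some node of $U$ the incident edges of $\mathcal A$ have total trace at most $2(|U|-1)/|U|<2$.

Start with $U$ equal to the set of all nodes. Give such a node the number $|U|$, remove it from $U$, and repeat. The resulting sets $\mathcal A_i$ partition the edges, so the $X_i$ sum to $I$. ∎

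This numbering serves only to construct the colouring. For positive semidefinite matrices $A_1,\dots,A_N$ of the same size, the *mixed characteristic polynomial* is
$$\chi[A_1,\dots,A_N](t)=\prod_{i=1}^N(1-\partial_{z_i})\det\Big(tI+\sum_iz_iA_i\Big)\Big|_{z_1=\dots=z_N=0}.$$
We use four known facts.

- **F1.** The polynomial $\chi$ is monic, its degree is the size of the matrices, and all its roots are real. It is affine in each $A_i$ ([19, Corollary 4.4], [21, Lemmas 2.3 and 2.9]).
- **F2.** Suppose that all convex combinations of finitely many monic polynomials of equal degree have only real roots. Then the largest root of one of these polynomials is at most the largest root of their average ([21, Lemma 2.11]).
- **F3.** If $\sum_iA_i=I$ and $\operatorname{tr}A_i\le\delta$ for all $i$, then the largest root of $\chi$ is at most $(1+\sqrt\delta)^2$ ([19, Theorem 5.1]).
- **F4.** The largest root of $\chi$ is at least $\|\sum_iA_i\|$ ([20, Theorem 5.2]).

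The usual partition theorems derived from these facts concern independent choices. They do not apply directly here, since the edges that a colour makes monochromatic depend on the colours of other nodes. However, the average over the colours of one node does not depend on the earlier choices, and this is enough.

**Theorem 4.1.** *Let A1 hold. For every integer $r\ge1$ there is an $r$-colouring such that*
$$\Lambda_{\mathcal M}\preceq\frac{3+2\sqrt2}r\,\Lambda. \tag{12}$$

*Proof.* Colour the nodes in the order of Lemma 4.1. Once node $i$ is coloured, put $Y_i=rX_{\mathcal A_i\cap\mathcal M}$. This matrix is not affected by later choices. Define
$$P_i=\chi[Y_1,\dots,Y_i,X_{i+1},\dots,X_N],\qquad i=0,\dots,N .$$
By F3, the largest root of $P_0$ is at most $(1+\sqrt2)^2=3+2\sqrt2$.

Suppose that nodes $1,\dots,i-1$ have been coloured. Let $\mathcal A_{i,c}$ consist of the edges of $\mathcal A_i$ whose other end has colour $c$. These $r$ sets partition $\mathcal A_i$, so the matrices $rX_{\mathcal A_{i,c}}$ have average $X_i$. By F1, the polynomials
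$$\chi[Y_1,\dots,Y_{i-1},\,rX_{\mathcal A_{i,c}},\,X_{i+1},\dots,X_N],\qquad c=1,\dots,r,$$
have average $P_{i-1}$. Every convex combination of them is again a mixed characteristic polynomial of positive semidefinite matrices, and hence has only real roots. By F2, for some $c$ the largest root is at most that of $P_{i-1}$. Give node $i$ this colour. The chosen polynomial is then $P_i$.

By induction, the largest root of $P_N$ is at most $3+2\sqrt2$. Since $\sum_iY_i=rX_{\mathcal M}$, fact F4 gives $r\|X_{\mathcal M}\|\le3+2\sqrt2$. This is (12) on $\mathbf 1^\perp$, and both sides of (12) annihilate $\mathbf 1$. ∎

Inequality (12) is invariant under scaling of the weights and can be applied to each connected component. The theorem therefore holds for every finite graph with nonnegative weights. We can now state the parallel method.

**Algorithm PFIX-C.**

Given: $\theta>0$ and an $r$-colouring. Set $x_i=0$ for all $i$ and $k=0$.

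- **S1** Delete every monochromatic edge $\{i,j\}$, adding its weight to $w_{ii}$ and to $w_{jj}$.
- **S2** For $c=1,\dots,r$ perform one round. In it, every node $i$ of colour $c$ receives the current estimates of its remaining neighbours and overwrites $x_i$ with the solution of (3), where $g_i$ is as in PFIX-S.
- **S3** Increase $k$ by one and return to S2.

During one sweep, each remaining edge carries a single vector in each direction. This is the traffic of one inner iteration of EFIX. No received vector is kept for a later round.

**Theorem 4.2.** *For every $W$ satisfying A1 there is a 12-colouring, depending only on $W$, with the following property. For all costs satisfying A2 and all $0<\epsilon\le J$, Algorithm PFIX-C with $\theta=\sqrt{2\mu L/\gamma}$ reaches $\|\mathbf x-\mathbf x^*\|\le\epsilon$ after*
$$12\big(K(\gamma/2,\epsilon)+1\big)=\mathcal O\Big(\sqrt{\frac\kappa\gamma}\,\log\frac{4\kappa J}{\gamma\epsilon}\Big)$$
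*rounds. The implied constant is absolute.*

*Proof.* Take the colouring of Theorem 4.1 with $r=12$. Since $3+2\sqrt2<6$, the matrix $W'$ produced in S1 satisfies
$$I-W'=\Lambda-\Lambda_{\mathcal M}\succeq\tfrac12\Lambda .$$
Hence the remaining network is connected, $W'$ satisfies A1, and its spectral gap is at least $\gamma/2$.

Renumber the nodes by increasing colour. Nodes of equal colour are no longer adjacent, so their simultaneous updates coincide with sequential ones. Step S2 is thus one sweep of PFIX-S for $W'$. Corollary 3.1 with the lower bound $\gamma/2$ completes the proof. ∎

The proof of Theorem 4.1 is a finite procedure, but its direct implementation takes exponential time. If a proper colouring with few colours is available, it can be used instead, and no edge is deleted. For general networks, the following random rule needs only the effective resistances and runs in polynomial time.

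**Proposition 4.1.** *Let A1 hold and $r\ge8(1+\ln2N)$. Colour the nodes in the order of Lemma 4.1, choosing the colour of node $i$ uniformly among those $c$ for which $\operatorname{tr}X_{\mathcal A_{i,c}}\le4/r$. Then $\Lambda_{\mathcal M}\preceq\frac12\Lambda$ with probability at least $1/2$.*

*Proof.* The $r$ traces sum to less than $2$, so more than $r/2$ colours are admissible. Put $Z_i=\frac r4X_{\mathcal A_i\cap\mathcal M}$, and let $\mathrm E_i$ denote expectation given the colours of nodes $1,\dots,i-1$. Then $0\preceq Z_i\preceq I$ and $\mathrm E_iZ_i\preceq X_i/2$. Since $e^z\le1+2z$ on $[0,1]$ and the logarithm is operator monotone,
$$\ln\mathrm E_ie^{Z_i}\preceq\ln(I+X_i)\preceq X_i .$$
For a fixed symmetric $H$ and a random symmetric $Z$, Lieb's concavity theorem gives $\mathrm E\operatorname{tr}\exp(H+Z)\le\operatorname{tr}\exp(H+\ln\mathrm Ee^Z)$, see [23, Corollary 3.3]. The trace exponential is monotone, so
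$$\operatorname{tr}\exp\Big(\sum_{l=1}^{i}(Z_l-X_l)\Big),\qquad i=0,\dots,N,$$
is a supermartingale with initial value $N-1$. By Markov's inequality, $\operatorname{tr}\exp(\frac r4X_{\mathcal M}-I)\le2N$ with probability at least $1/2$. In that event $\|X_{\mathcal M}\|\le4(1+\ln2N)/r\le1/2$. ∎

## 5 Lower bounds

### 5.1 Number of colours

The constant in (12) is asymptotically within a factor of three of the best possible.

**Proposition 5.1.** *Suppose that $\Lambda_{\mathcal M}\preceq\beta\Lambda$ and that all edge weights are equal. For any $r$-colouring of the complete graph on $r+1$ nodes, $\beta\ge2/(r+1)$. For any 2-colouring of a cycle of odd length $N$, $\beta\ge1-1/N$.*

*Proof.* In both cases some edge is monochromatic. Its matrix $X$ has rank one, so $\beta\ge\operatorname{tr}X$. By symmetry all edges have the same trace, and these traces sum to $N-1$. The two graphs have $r(r+1)/2$ and $N$ edges, respectively. ∎

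Thus two colours cannot retain a fixed fraction of every Laplacian. By Theorem 4.1, six colours can.

### 5.2 Simultaneous updates

We finally examine what happens when the nodes do not take turns. Consider a path with weights $w_{i,i+1}=1/3$ and scalar costs $f_i(y)=\frac{h_i}2(y-b_i)^2$, where $h_i\in[\mu,L]$. Consider any iteration
$$x_i^0=\alpha_ib_i,\qquad\mathbf x^{k+1}=M\mathbf x^k+\mathbf q, \tag{13}$$
with $M$ tridiagonal. The number $\alpha_i$ and row $i$ of $M$ may be arbitrary functions of $h_i$, and $q_i$ may be an arbitrary function of $(h_i,b_i)$. These functions may also depend on $i,N,\mu$ and $L$. The inner iteration of EFIX has this form, and so does dual gradient ascent with a constant step.

Call (13) *exact* if $\mathbf x^k\to\mathbf x^*$ for all $\mathbf h\in[\mu,L]^N$ and all $\mathbf b$. The proof below adapts the argument of Olshevsky and Tsitsiklis [24] for averaging to unequal curvatures.

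**Proposition 5.2.** *Let (13) be exact. In each of the following cases there is an instance with $\mathbf x^0\ne\mathbf x^*$ on which $\mathbf x^k-\mathbf x^*=\lambda^k(\mathbf x^0-\mathbf x^*)$ for a real number $\lambda$ as stated.*

*(a) If the nodes start from their local minimizers, that is, $\alpha_i=1$, then $\lambda\ge1-6\gamma/\kappa$.*

*(b) If $N=2$ and the $\alpha_i$ are arbitrary, then $\lambda\ge1-2/\kappa$.*

*Proof.* We have $y^*=\mathbf h^T\mathbf b/\mathbf h^T\mathbf 1$. The limit is a fixed point, so $(1-(M\mathbf 1)_i)y^*=q_i$. Changing $b_j$ for some $j\ne i$ changes $y^*$ but not $q_i$. Hence $M\mathbf 1=\mathbf 1$ and $\mathbf q=0$.

Exactness now forces $\alpha_i\ne0$ and
$$M^k\to\frac{\mathbf 1\mathbf m^T}{\mathbf h^T\mathbf 1},\qquad m_i=\frac{h_i}{\alpha_i}\neq0 .$$
Consequently $\mathbf m^TM=\mathbf m^T$ and $\sum_im_i=\sum_ih_i$. The eigenvalue $1$ of $M$ is simple, and all the others have modulus less than one. Since $m_i$ depends only on $h_i$, we get $m_i=h_i+\sigma_i$ with constants $\sigma_i$ that sum to zero.

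The tridiagonal matrix $G=\operatorname{diag}(\mathbf m)(I-M)$ has zero row and column sums. Comparing the sum of its first $i$ rows with the sum of its first $i$ columns gives $G_{i,i+1}=G_{i+1,i}$. One side depends only on $h_i$ and the other only on $h_{i+1}$, so both equal a constant $-c_i$. Thus $G$ is symmetric and independent of $\mathbf h$, and
$$\xi^TG\xi=\sum_ic_i(\xi_i-\xi_{i+1})^2 .$$
Any real eigenvector of $M$ can be obtained as $\mathbf x^0$ by a choice of $\mathbf b$. If its eigenvalue is not $1$, then $\mathbf x^*=0$. It is therefore enough to find such an eigenvalue in each case.

(a) Here $\mathbf m=\mathbf h$. Taking $\mathbf h=\mu\mathbf 1$ shows that $0\preceq G\preceq2\mu I$. Testing with the indicator vector of $\{1,\dots,i\}$ gives $c_i\ge0$, and then $c_i\le G_{ii}\le2\mu$. Hence $G\preceq6\mu\Lambda$, and the second smallest eigenvalue of $G$ lies in $(0,6\mu\gamma]$. For $\mathbf h=L\mathbf 1$ we have $M=I-G/L$, which has an eigenvalue in $[1-6\gamma/\kappa,1)$.

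(b) Write $\sigma=\sigma_2=-\sigma_1$. Since $m_1$ and $m_2$ never vanish, $|\sigma|\notin[\mu,L]$. For $h_1=h_2=h$, the second eigenvalue of $M$ is $1-\ell(h)$, where
$$\ell(h)=\frac{2c_1h}{h^2-\sigma^2}\in(0,2).$$
If $|\sigma|<\mu$, then $\ell(\mu)/\ell(L)=\kappa\,\frac{1-\sigma^2/L^2}{1-\sigma^2/\mu^2}\ge\kappa$. If $|\sigma|>L$, then $\ell(L)/\ell(\mu)=\kappa\,\frac{\sigma^2-\mu^2}{\sigma^2-L^2}\ge\kappa$. In either case one of $\ell(\mu)$ and $\ell(L)$ is smaller than $2/\kappa$. ∎

In case (a), the number of rounds per digit of accuracy is at least of order $\kappa N^2$. A path is bipartite, so PFIX-C with two colours needs only $\mathcal O(\sqrt\kappa\,N)$ on the same instances.

## 6 Conclusions

A fixed point method built on the Laplacian penalty can be exact with a constant penalty parameter and with no stored vector other than the solution estimate. When neighbouring nodes take turns, PFIX converges linearly for every value of the parameter, and a tuned value gives $\mathcal O(\sqrt{\kappa/\gamma}\log\epsilon^{-1})$ sweeps. Every network contains a twelve-partite subnetwork that retains half of its Laplacian, so the same bound holds for communication rounds. The optimal order of communication for smooth strongly convex problems is therefore attainable with one vector per node.

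The results are theoretical, and no numerical tests are reported. They assume exact local solves and the prescribed first sweep, and the accumulation of errors from inexact solves has not been analyzed. Two questions about the colouring are left open. One is whether a constant number of colours can be achieved in polynomial time, preferably by a distributed procedure. The other is the least number of colours that retains a fixed fraction of every Laplacian, which lies between three and six.
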